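# Task Allocation with Decaying Rewards in the Euclidean Plane: A Pseudo-Polynomial Approximation Scheme for One Robot and a Tight 1−1/e Bound for Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the allocation and routing of tasks whose rewards decay with completion time. The $n$ tasks lie at distinct integer points of a $\Delta\times\Delta$ square, and service times are zero or between $1/\Delta$ and $\Delta$. Rewards are arbitrary non-increasing functions, so hard deadlines and discounting are both covered. For one robot, a randomised algorithm collects $1-\epsilon$ times the optimum in expectation, in time $(n\Delta/\epsilon)^{O(\epsilon^{-5})}$ and without violating any deadline. For polynomially bounded coordinates, this is a polynomial-time approximation scheme for Deadline TSP in the plane, where the previous scheme took quasi-polynomial time. For any number of heterogeneous robots, a decentralised algorithm attains $1-1/e-\epsilon$ with $O(1/\epsilon)$ broadcasts per robot. Exceeding $1-1/e$ by a constant is NP-hard. The standard greedy allocation algorithms are shown to have no constant bound for discounted rewards.

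**Keywords:** Multi-robot systems, decentralised task allocation, Deadline TSP, discounted rewards, approximation scheme.

## 1 Introduction

In surveillance, search and rescue, a task is worth less the later it is done. A team of robots must therefore decide both who takes each task and in which order the tasks are served. The problem is NP-hard even for one robot, so the practical aim is an efficient algorithm with a proven optimality bound.

The usual source of such bounds is submodularity, under which greedy allocation achieves $1/2$ [17]. Choi, Brunet and How [2] developed the decentralised bundle algorithm CBBA and applied it to time-discounted rewards. Li, Shin and Tsourdos [1] reduced the computation and communication of greedy allocation with a decreasing threshold. They proved a bound of $1/2-\epsilon$ for monotone submodular set functions and applied their algorithms, DTTA and LDTTA, to a surveillance mission with discounted rewards. However, the value of such a mission depends on the order of the tasks. Section 4 shows that all these algorithms can collect an arbitrarily small fraction of its optimum.

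The routing literature treats the order explicitly. For a common discount factor in a general metric, Blum et al. [3] obtained the first constant bound, which Farbstein and Levin [4] raised to about $0.193$. Arbitrary decay is harder, because it includes Deadline TSP, in which each task pays only if it is reached by its own deadline. For that problem, Bansal et al. [5] gave an $O(\log n)$-approximation in polynomial time. Friggstad and Swamy [6] reached a constant factor in time $n^{O(\log n\Delta)}$, for integer distances at most $\Delta$. Ren and Salavatipour [7] gave an approximation scheme for doubling metrics with running time $n^{(\log\Delta/\epsilon)^{O(1)}}$. It requires integer distances, or else violates the deadlines slightly. In the Euclidean plane, polynomial-time schemes are known for a single common deadline [9, 10] and for total latency [11, 12].

These works leave a basic question open: what fraction of the optimum can be guaranteed in polynomial time when rewards decay arbitrarily? To the author's knowledge, no constant has been published even for one robot in the plane with polynomially bounded coordinates.

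This paper answers the question for the plane with polynomially bounded integer coordinates. One robot can achieve $1-\epsilon$ for every fixed $\epsilon>0$ (Theorem 1). A heterogeneous team can achieve $1-1/e-\epsilon$ in a decentralised way (Theorem 2), and this bound is optimal (Theorem 3). The algorithms are randomised, and their running time is polynomial in $\Delta$, not in $\log\Delta$.

The main obstacle is that a good route may return to one region many times. A dynamic programme must record the place and time of each return accurately enough to respect the deadlines. Recording every return in full leads to quasi-polynomial time. Two ideas avoid this.

- Skipping tasks saves time, and the saved time, called *slack*, can absorb rounding errors. A return after a loop of length $E$ with slack $\sigma$ needs about $\log(E/\sigma)$ bits. By giving up an $O(\epsilon)$ fraction of the reward, these logarithms are made to sum to $O(\epsilon^{-1}\log(n\Delta/\epsilon))$ over every family of disjoint loops (Lemma 3).
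- Each return also has a small fixed cost in bits. To limit the number of returns, the programme may split the rewards of a region by deadline. The split is paid for by serving the region a second time (Lemma 5).

Several ingredients come from earlier work. The random quadtree and patching are due to Arora [8], and the patching rule used here follows Kisfaludi-Bak et al. [13]. Charging errors to the excess of a path goes back to [3], and in the plane to [9, 10]. Cutting a route into pieces of geometrically growing excess comes from [6, 7]. Repeating part of a route to separate scales was used by Sitters [11]. The step from one robot to many is a form of continuous greedy [14], and the hardness is a direct reduction from [15, 16].

Section 2 gives the definitions. Section 3 presents and analyses the algorithms. Section 4 treats the surveillance scenario and proves the hardness result. Section 5 concludes.

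## 2 Preliminaries

**Definition 1 (Task allocation with decaying rewards).** The $n$ tasks $j\in\mathcal T$ lie at distinct points $x_j\in\{0,\dots,\Delta\}^2$. Each robot $a\in\mathcal A$ has a start in the same grid, a service time $\kappa_a\in\{0\}\cup[1/\Delta,\Delta]$, and non-increasing rewards $g_{aj}:[0,\infty)\to\mathbb R_{\ge0}$. A *route* is a sequence of distinct tasks. Its $i$-th task is completed at a time equal to the Euclidean distance travelled plus $i\kappa_a$. The goal is to choose disjoint routes $P_a$, with completion times $t_{aj}$, that maximise
$$\sum_{a\in\mathcal A}\sum_{j\in P_a}g_{aj}(t_{aj}).$$
The optimal value is denoted by $OPT$.

Different speeds are included by rescaling each robot's time. Deadline TSP is the case of one robot, $\kappa=0$ and step-function rewards. Removing a task from a route never delays another task, a fact that is used throughout. Real arithmetic, square roots, uniform random reals and evaluations of $g_{aj}$ have unit cost.

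**Definition 2 (Excess).** The *excess* of a sequence of tasks is the time between the completions of its first and last task, minus the distance between them. It does not increase when tasks are removed.

For one robot the index $a$ is dropped. Logarithms have base 2, $|uv|$ denotes distance, and $O(\cdot)$ hides absolute constants. Assume that $K=1/\epsilon$ is a sufficiently large integer. The other parameters are as follows.

- $\sigma_0=100\kappa$ if $\kappa>0$, and $\sigma_0=1/(12\Delta^3)$ otherwise.
- $D$ is the least power of two that is at least $200Kn\Delta$.
- $S=\lceil\log(D/\sigma_0)\rceil+\log D=O(\log(n\Delta/\epsilon))$.
- $G$ is the least power of two that is at least $(KS)^{10}$.
- $B$ is a sufficiently large constant multiple of $K^5S$.

**Definition 3 (Random quadtree).** Rotate the axes by a uniformly random angle, and shift the origin by a uniformly random vector of $[0,D)^2$. For each power of two $\ell\in[1/2,D]$, *grid $\ell$* consists of the axis-parallel lines at multiples of $\ell$. The root is the square of grid $D$ that contains the start. It is split recursively down to squares of side $1/2$, each of which holds at most one task.

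**Definition 4 (Runs and surplus).** A *run* of a sequence in a set is a maximal block of consecutive members that belong to the set. The *surplus* of a path in grid $\ell$ is its number of crossings with that grid, minus the number of grid lines that separate its ends.

A path whose ends are separated by $r$ lines meets at least $r+1$ squares. Hence it re-enters squares at most as many times as its surplus. A path with surplus zero crosses no line twice.

## 3 Algorithms and Analysis

### 3.1 Algorithms

The single-robot algorithm enumerates the beginning of the route and completes it by dynamic programming.

**Openings.** If $\kappa>0$, an *opening* is a route of at most $100K$ tasks. If $\kappa=0$, it is a polygonal path from the start with at most $K$ edges and with vertices at tasks, along which every task passed is served. The *residual instance* starts at the end of the opening. It contains the unserved tasks, with rewards shifted by the duration of the opening.

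**Boxes.** Let $\mathbb T$ consist of $\infty$ and the multiples of $\sigma_0/10$ in $[0,D]$, and put $g_j(\infty)=0$. For $T_1\le T_2$ in $\mathbb T$, define
$$h_j^{T_1,T_2}(t)=g_j(\max\{t,T_1\})-g_j(\max\{t,T_2\}).$$
This is the part of the reward that expires between $T_1$ and $T_2$. It is non-increasing in $t$, constant for $t\le T_1$, and zero for $t\ge T_2$. Moreover,
$$h_j^{0,\infty}=g_j,\qquad h_j^{T_1,T_2}=h_j^{T_1,T}+h_j^{T,T_2}\quad(T_1\le T\le T_2).\tag{1}$$

A *box* $(Q,T_1,T_2)$ consists of a quadtree square and such an interval, and is either *open* or *closed*.

- An open box is cut, at a chosen $T\in\mathbb T\cap[T_1,T_2]$, into the closed boxes $(Q,T_1,T)$ and $(Q,T,T_2)$.
- A closed box of side greater than $1/2$ is split into four open boxes, which keep its interval.
- A closed box of side $1/2$ is a leaf.

The root box is open and has interval $(0,\infty)$. Any resulting tree has $O(S)$ depths, called *tiers*.

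**Tickets.** A *ticket* $(p,q,s,d)$ describes one run. It promises that the robot reaches the point $p$ by time $s$, and travels from $p$ to $q$ in time at most $d$ while serving the run.

A *$b$-bit number* has the form $\pm m2^e$, with integers $0\le m\le2^{b+1}$ and $|e|\le B$. Rounding a number $x$ with $|x|\le 2^B$ upwards to this form costs at most $2^{-b}|x|+2^{-B}$.

A list of tickets for a box of side $\ell$ is *admissible* if there are integers $b_i\ge\log G$ with $\sum_i b_i\le B$ such that

- $p_i$ and $q_i$ lie on the lattice of spacing $2^{-b_i}\ell$ in the square;
- $d_i$ and $s_i-(s_{i-1}+d_{i-1})$ are $b_i$-bit numbers, where $s_0+d_0=0$.

**Recursion.** The table has one entry for each box and admissible list. The empty list has value 0, and infeasible entries have value $-\infty$.

At a leaf, a non-empty list must be a single ticket, the square must hold a task $j$, and $d\ge|px_j|+\kappa+|x_jq|$ must hold. The value is
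$$h_j^{T_1,T_2}(s+|px_j|+\kappa).$$

At any other box, choose the children and an admissible list for each. Interleave these lists, preserving their orders. Divide the result into consecutive non-empty blocks, one for each ticket of the parent. A parent ticket $(p,q,s,d)$ with block $(p_i,q_i,s_i,d_i)_{i=1}^r$ must satisfy, with $q_0=p$,
$$s_i\ge s+\sum_{k\le i}|q_{k-1}p_k|+\sum_{k<i}d_k,\qquad d\ge\sum_{k\le r}\big(|q_{k-1}p_k|+d_k\big)+|q_rq|.\tag{2}$$
The entry is the largest sum of the children's values over all these choices. The root list must be empty or a single ticket whose $s$ is at least the distance from the start to $p$.

> **Algorithm 1: One robot**
>
> 1. For every opening:
>    1. Draw a random quadtree for the residual instance. If the root misses a task, keep only the opening.
>    2. Otherwise fill the table and unfold the best root entry into a walk.
>    3. Append the walk to the opening, and keep only the first service of each task.
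> 2. Return the best route found.

For a team, each robot holds $K$ *slots*, all initially empty. Consider the experiment in which every robot independently draws one of its slots uniformly at random. Let $M_j^{-a}$ be the largest reward for task $j$ on the routes drawn by robots other than $a$, or 0 if there is none. Its distribution can be computed from the broadcast rewards.

> **Algorithm 2: Decentralised allocation, robot $a$**
>
> 1. Repeat $K$ passes. In each pass, when it is the turn of $a$:
>    1. Run Algorithm 1 with rewards $\tilde g_j(t)=\mathbb E\big[(g_{aj}(t)-M_j^{-a})^+\big]$.
>    2. Store the route in an empty slot, and broadcast its tasks with their rewards $g_{aj}(t_{aj})$.
> 2. Draw one slot uniformly at random and broadcast its index.
> 3. Skip every task for which another drawn route has a higher reward, breaking ties by robot index.

### 3.2 Analysis

**Theorem 1.** *For one robot in the model of Definition 1, Algorithm 1 runs in time $(n\Delta/\epsilon)^{O(\epsilon^{-5})}$ and returns a route of expected reward at least $(1-O(\epsilon))OPT$.*

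**Theorem 2.** *For any number of robots in the model of Definition 1, Algorithm 2 returns disjoint routes of expected total reward at least $(1-1/e-O(\epsilon))OPT$. Each robot broadcasts $1/\epsilon+1$ messages and computes for time $(n\Delta/\epsilon)^{O(\epsilon^{-5})}\,\mathrm{poly}(|\mathcal A|)$.*

Rescaling $\epsilon$ gives the bounds stated in the introduction.

The computational complexity is established first. There are $n^{O(K)}$ openings and $2^{O(S)}$ boxes. Since $\log B=O(\log G)$, a ticket of precision $b$ has $2^{O(b)}$ possible descriptions. Each box therefore has $2^{O(B)}$ admissible lists. A list has at most $B$ tickets, so each entry is a maximum over $2^{O(B)}$ choices. The total time is $2^{O(B)}=(n\Delta/\epsilon)^{O(\epsilon^{-5})}$.

The next two lemmas show that the table never overstates a reward and that a suitable opening provides a little slack.

**Lemma 1.** *The route unfolded from a root entry collects at least the value of that entry.*

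*Proof.* By (2) and induction from the leaves, the walk of each ticket takes time at most $d$. By induction from the root, it reaches $p$ by time $s$. So every service is completed no later than the time at which it is credited.

The leaves that contain task $j$ have non-overlapping intervals. By (1), their total credit is at most $g_j(t)$, where $t$ is the time of the first service of $j$. Removing the later services delays nothing. ∎

**Lemma 2.** *For some opening, the residual instance has a route $P$ with completion times $t(v)$ such that the reward of the opening plus $\sum_{v\in P}g_v(t(v)+\sigma_0)$ is at least $(1-\epsilon)OPT$. Here $g_v$ denotes the shifted reward.*

*Proof.* Fix an optimal route.

Suppose that $\kappa>0$. If the route has at most $100K$ tasks, it is an opening. Otherwise remove the 100 least valuable of its first $100K$ tasks, and take the rest of those as the opening. This loses at most $\epsilon\,OPT$ and advances all later tasks by at least $100\kappa$.

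Suppose that $\kappa=0$. Call a task a *corner* if it has two neighbours on the route, counting the start, and is not on the segment between them. Let $\mathbf e,\mathbf f$ be the integer vectors of the edges at a corner. Then $|\mathbf e||\mathbf f|>\mathbf e\cdot\mathbf f$, and both sides have integer squares. Their difference is therefore at least $1/(2|\mathbf e||\mathbf f|)$. Removing the corner saves
$$\frac{2(|\mathbf e||\mathbf f|-\mathbf e\cdot\mathbf f)}{|\mathbf e|+|\mathbf f|+|\mathbf e+\mathbf f|}\ge\frac1{12\Delta^3}.$$
If there are fewer than $K$ corners, the whole path is an opening. Otherwise remove the least valuable of the first $K$ corners, and take the path up to its predecessor as the opening. In both cases of $\kappa$, let $P$ consist of the later tasks that the opening has not served. ∎

From now on, fix this residual instance and route $P$. Define the *nominal time* $\tau(v)=t(v)+\sigma_0$ and put $F=\sum_{v\in P}g_v(\tau(v))$. Assume that $F>0$, and give $v$ the *weight* $g_v(\tau(v))/F$. It remains to show that the expected best root value is at least $(1-O(\epsilon))F$. All the modifications of $P$ below belong to the analysis only.

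For $u$ before $v$ on $P$, let $w(u,v)$ be the weight strictly between them, and let
$$E(u,v)=t(v)-t(u)-|uv|-\kappa$$
be the time saved by skipping those tasks. Both quantities always refer to the unmodified route $P$.

**Lemma 3.** *The route $P$ can be divided into $C=O(KS)$ consecutive legs with slacks $\sigma_0\le\sigma_1\le\dots\le\sigma_C\le D$, and tasks of total weight at most $2\epsilon$ can be deleted, so that:*

*(a) every remaining task $v$ of leg $c$ is completed by time $\tau(v)-\sigma_c$;*

*(b) leg $c$ has excess at most $\sigma_c/25$;*

*(c) at most $K$ legs have the same slack, and different slacks differ by a factor of at least $1.02$;*

*(d) whenever $u$ precedes $v$ and $v$ lies in leg $c$,*
$$E(u,v)\le2\sigma_c\,2^{KS\,w(u,v)}.\tag{3}$$

*Proof.* Scan $P$ while maintaining a value $\sigma$, initially $\sigma_0$. The scan is divided into phases of constant $\sigma$, and each leg takes the value of its phase as its slack. The first task starts a leg and a phase. At each later task $v$, apply the following rules.

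1. If some $u$ has $E(u,v)>2\sigma2^{KSw(u,v)}$, choose such a $u$ with the largest $E(u,v)$. Delete the tasks between $u$ and $v$, and set $\sigma=E(u,v)$. Start a new leg and a new phase at $v$.
2. Otherwise let $u$ be the first task of the current leg. If $E(u,v)>\sigma/50$, record the interval $(u,v)$ and start a new leg at $v$. If this is the $K$-th record of the phase, delete the interior of the lightest of these $K$ intervals, multiply $\sigma$ by $1.02$, and start a new phase at $v$.

At every moment, there are non-overlapping intervals with deleted interiors that end by the start of the current phase and together save at least $\sigma-\sigma_0$. Rule 1 replaces this family by one interval, and Rule 2 adds one interval to it. This proves (a). It also shows that $\sigma\le D$, so there are $O(S)$ phases.

A leg has excess at most $\sigma/50+\kappa\le\sigma/25$, which is (b). Properties (c) and (d) follow directly from the rules.

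When Rule 1 raises $\sigma$ to $\sigma'$, it deletes weight less than $\log(\sigma'/\sigma)/(KS)$. These amounts telescope to at most $\log(D/\sigma_0)/(KS)\le\epsilon$. Rule 2 deletes at most a $1/K$ fraction of each phase. ∎

Two consequences of (c) are used repeatedly. Only $O(K(\lambda+1))$ legs have slacks in a range $[y,2^\lambda y]$, and
$$\sum_{c'\le c}\sigma_{c'}\le51K\sigma_c.\tag{4}$$

Put $\Lambda=3K\log G$, and define *thresholds* $y_k=2^{k\Lambda+\omega}$ for $k\in\mathbb Z$. Delete every leg whose slack lies in some range $[y_k,G^3y_k)$. By averaging, some $\omega\in\{0,\dots,\Lambda-1\}$ loses weight at most $\epsilon$. Fix this $\omega$. Everything so far is independent of the quadtree.

The next lemma is a version of Arora's patching whose cost depends on excess instead of length. It is proved in the appendix.

**Lemma 4.** *A sequence of tasks with excess $X$ has a reordering, which depends on the quadtree and keeps the first and last task, such that:*

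*(a) if the root contains all tasks, it has $O(K^2)$ runs in every square;*

*(b) the expected added length is $O(X/K^2)$;*

*(c) for each $\ell$, its expected surplus in grid $\ell$ is $O(X/\ell)$.*

Reorder every remaining leg in this way. Delete leg $c$ if its added length exceeds $\sigma_c/(510K)$. By Markov's inequality, this happens to each leg with probability $O(\epsilon)$. Call the quadtree *good* if:

- **(G1)** the root contains all tasks;
- **(G2)** for every $\ell$, the first and last task of every remaining leg are at distance at least $\ell/G$ from grid $\ell$;
- **(G3)** for every $\ell$, every reordered leg $c$ has surplus at most $G\sigma_c/\ell$ in grid $\ell$.

These conditions fail with probability $O(\Delta/D+CS/G)=O(\epsilon)$. Assume from now on that the quadtree is good.

The tree of boxes is now chosen from the top down. The members of the current sequence are called *visits*, since tasks will be repeated. A visit $v$ has the slack $\sigma(v)$ of its leg.

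Consider an open box whose side is a threshold $y$. Call a visit *early* if its slack is less than $y$, and *late* otherwise. A late visit has slack at least $G^3y$. The box is *crowded* if it holds a late visit and also early visits from at least
$$\nu=\lceil KS/\log G\rceil+1$$
different legs. A crowded box is treated as follows.

1. The *host* is the late visit with the least nominal time. Cut at this time, rounded down to $T\in\mathbb T$.
2. Send the early visits to the first child and the late visits to the second.
3. Immediately after the host, insert a *detour* consisting of one copy of every early visit, in depth-first order of the quadtree. The copies join the leg of the host, receive nominal time $T$, and go to the second child. They also count as members of all its ancestors.

Every other open box is cut at $T=T_2$ and passes all its visits to its first child.

No descendant of a second child is crowded, because it holds no early visit for any smaller threshold. It follows that a crowded box has $T_1=0$ and holds only original visits when it is processed. These visits precede the host that determined $T_2$, if there is one, so $T\le T_2$. It also follows that each square has at most one crowded box and that each leaf holds at most one visit.

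Every box consists of exactly those visits in its square whose slacks lie in a certain range. Write $v^\circ$ for the host of a copy $v$, and put $v^\circ=v$ for an original visit.

**Lemma 5.** *The final sequence has the following properties.*

*(a) Every visit $v$ is completed by time $\tau(v)-\sigma(v)/2$. If each visit is credited in its leaf at its nominal time, the total is at least $F$ times the weight of the undeleted tasks.*

*(b) Leg $c$ has excess $O(\sigma_c)$. If $u$ is in an earlier leg than $v$, the time between them is at most $t(v^\circ)-t(u^\circ)+O(\sigma(v))$.*

*(c) A box of side $\ell$ meets at most $\nu+O(K\Lambda)$ legs of slack greater than $\ell/G^4$. Each leg has $O(K^2)$ runs in it.*

*(d) In a tier of side $\ell$, leg $c$ returns $O(G\sigma_c/\ell)$ times in total to boxes that it has already visited.*

*Proof.* The detours are bounded first. Take a crowded box of side $y$, and one early visit from each of $\nu$ legs. Two consecutive ones, $u$ and $v$, satisfy $w(u,v)\le1/(\nu-1)$. By (3), $E(u,v)\le2Gy$, so $t(v)-t(u)\le3Gy$. The task at which Lemma 3 started the leg of $v$ lies in this time interval. Hence the square is within distance $3Gy$ of one of $C$ fixed points, and only $O(CG^2)$ boxes of side $y$ are crowded.

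Before reordering, the visits of one early leg in the square lie on a subpath of duration at most $2y$. This subpath meets $O(y/\ell)$ squares of side $\ell\le y$. So the copies occupy $O(Cy/\ell)$ such squares. Summing over $\ell$, the depth-first detour lasts $O(SCy)$, including service.

All detours of threshold $y$ therefore last $O(SC^2G^2y)\le G^3y/100$ in total. Their hosts have slack at least $G^3y$. Summing over thresholds, the detours in legs up to $c$ last at most $\sigma_c/50$.

*(a) and (b).* Suppose that reordering adds length $A$ to a leg of excess $X$. By the triangle inequality, the time from the first task of the leg to any other changes by at most $X+A$. By (4), the added lengths up to leg $c$ total at most $\sigma_c/10$. Including detours and the rounding of $T$, a visit loses at most
$$\sigma_c\left(\tfrac1{25}+\tfrac1{10}+\tfrac1{50}+\tfrac1{10}\right)<\sigma_c/2$$
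of its slack. These estimates give the time bound in (a), and they give (b) because deletions only shorten the route.

At a cut, a late visit loses no credit, since its nominal time is at least $T$. An early visit loses the part $h^{T,T_2}$ of its credit, and its copy receives the maximum of that function. This completes (a).

*(c).* Let $y$ be the largest threshold not exceeding the largest slack in the box. If $y\le\ell$, the relevant slacks lie in $(\ell/G^4,2^\Lambda\ell)$, a range that contains $O(K\Lambda)$ legs.

If $y>\ell$, then $O(K\Lambda)$ legs in the box have slack at least $y$. The open ancestor of side $y$ holds a late visit. If it is crowded, our box lies on its late side and meets no earlier leg. Otherwise the ancestor, and hence our box, meets fewer than $\nu$ earlier legs.

A detour creates new runs only in boxes below its own second child. It adds one run to each box that it meets and may split the run of its host. A box lies below at most one such child, so Lemma 4(a) gives the bound on runs.

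*(d).* Without detours, the bound follows from (G3). A detour of threshold $y$ adds $O(Cy/\ell)$ runs if $y\ge\ell$, and none otherwise. By the estimates above, the detours of leg $c$ add $O(\sigma_c/\ell)$ runs. ∎

Each run now receives a precision $b$, with $\theta=2^{-b}$. The first run of every box receives a sufficiently large constant multiple of $S$. For a later run in a box of side $\ell$, let $\sigma$ be the slack of its first visit, and let $\gamma$ be the time since the previous run of that box ended. It receives the least integer $b$ such that
$$\theta\le\frac{\sigma}{G^2(\gamma+\ell+\sigma)}.\tag{5}$$

**Lemma 6.** *In every box, the precisions of the runs sum to at most $B$.*

*Proof.* Consider a later run with first visit $v$, and let $u$ be the last visit of the previous run. If $u$ and $v$ lie in the same leg, Lemma 5(b) gives $\gamma=O(\ell+\sigma)$.

Otherwise call the run a *return*, and put $E=E(u^\circ,v^\circ)$. A copy is within distance $\sigma$ of its host, so Lemma 5(b) gives $\gamma\le E+O(\ell+\sigma)$. The intervals $(u^\circ,v^\circ)$ of the returns to one box meet each leg at most twice. Their weights therefore sum to at most 2, and (3) yields
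$$\sum_{\text{returns}}\log^+\frac{E}{2\sigma}\le2KS.\tag{6}$$

*Runs with $\sigma>\ell/G^4$.* Such a run has $b=O(\log G)$, plus $\log^+(E/2\sigma)$ if it is a return. By Lemma 5(c) and (6), these precisions total
$$O\big(K^2(\nu+K\Lambda)\log G+KS\big)=O(K^3S+K^4\log^2G)=O(K^5S).$$

*Runs with $\sigma\le\ell/G^4$.* The claim is that such a run is a return with $E\ge\ell/G^2$.

Every detour up to $v$ stays in the same box of this tier as its host, so detours can be ignored and $u$ replaced by $u^\circ$. By (G3), no leg up to that of $v$ crosses a line of grid $\ell$ twice.

Some visit $z'$ between $u$ and $v$ is outside the box. Its slack lies between theirs, so it is outside the square. Let $H$ be a line through a side of the square that separates $z'$ from $u$ and $v$. The leg of $z'$ crosses $H$ at most once. Hence it stays beyond $H$ either from $z'$ to its last task or from its first task to $z'$. Let $z$ be that end of the leg. Then $u$ and $v$ lie in different legs, and $z$ lies between them on $P$.

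By (G2), $z$ is at least $\ell/G$ beyond $H$. Reflecting $v$ in the line through $z$ parallel to $H$ gives
$$E\ge|uz|+|zv|-|uv|\ge\sqrt{|uv|^2+4\ell^2/G^2}-|uv|\ge\ell/G^2,$$
which proves the claim.

Consequently $E/\sigma\ge G^2$ and $\gamma+\ell+\sigma=O(G^2E)$. Thus $b=O(\log(E/2\sigma))$, and by (6) these precisions total $O(KS)$. The first run adds $O(S)$. ∎

It remains to show that these precisions are accurate enough.

**Lemma 7.** *The runs can be given admissible tickets that satisfy the recursion and credit every visit no later than its nominal time.*

*Proof.* For each run, let $p$ and $q$ be the permitted lattice points nearest to its first and last visit. From the leaves upwards, take the least permitted $d$ that satisfies the recursion. From the root downwards, and in list order, take the least permitted $s$. The lists are admissible by Lemma 6.

Let $\mathrm{len}(\rho)$ be the true duration of a run $\rho$, from the arrival at its first visit to the completion of its last. Put
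$$e(\rho)=\theta\,(\mathrm{len}(\rho)+5\ell)+2^{-B},\qquad \bar e(\rho)=d-\mathrm{len}(\rho)+2\theta\ell.$$
The triangle inequality in (2) gives $\bar e(\rho)\le e(\rho)+(1+\theta)\sum\bar e(\rho')$, where the sum is over the child runs of $\rho$. Since $\theta\le1/G$ and there are $O(S)$ tiers, $\bar e(\rho)$ is at most twice the sum of $e$ over $\rho$ and its descendants.

Fix a visit of slack $\sigma$. The main estimate is
$$\sum_{\rho\text{ ending no later than this visit}}e(\rho)\le\sigma/100.\tag{7}$$
There are $O(nS^2)$ runs altogether. The first runs of boxes and the terms $2^{-B}$ therefore contribute at most $\sigma_0/G$, by the choice of their precision and of $B$.

Now fix a tier of side $\ell$, and consider the later runs that start in a given leg $c$. They are of two kinds.

- The previous run of the box ends in leg $c$. By Lemma 5(d) and $\theta\le G^{-2}$, the sum of $\theta\ell$ over these runs is $O(\sigma_c/G)$.
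- The previous run ends in an earlier leg. There is at most one such run per square, and it starts within time $\gamma$ of the beginning of leg $c$. The runs with $\gamma+\ell\in[\lambda,2\lambda)$ thus lie in the $O(\lambda/\ell)$ squares met by an initial path of length $2\lambda$. Each has $\theta\ell\le\sigma_c\ell/(G^2\lambda)$ by (5). Summing over the $O(S)$ dyadic values of $\lambda$ gives $O(S\sigma_c/G^2)$.

By (4), the sum of $\theta\ell$ over the relevant later runs of the tier is $O(K\sigma/G)$.

A run consists of at most $C$ pieces of legs, joined by edges inside its square. Its duration is at most $4C\ell$ plus the sum, over its pieces, of $\kappa$ and the excess of the piece. Over disjoint pieces of leg $c$, the latter terms total $O(\sigma_c)$ by Lemma 5(b). So the tier contributes $O(CK\sigma/G)$ to (7). All tiers together contribute $O(SCK\sigma/G)$, which proves (7).

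Finally consider the start times. By (2), the value $s$ of a run exceeds the true arrival time at its first visit by at most the sum of:

- twice the sum of $e$ over the runs that have already ended;
- $2\theta\ell$ and the rounding error of $s$, for the run itself and for each of its $O(S)$ ancestors.

Conversely, as in Lemma 1, $s+\theta\ell$ is at least the true arrival time, and $s+d$ is at least the true completion time of the run.

Proceed by induction over tiers and list order. The hypothesis is that $s$ exceeds the true arrival time by at most one tenth of the slack of the run's first visit. For a later run with slack $\sigma$, the number to be rounded is the required start time minus $s_{i-1}+d_{i-1}$. By the hypothesis, (7) and the bounds just stated, its absolute value is $\gamma+O(\sigma)$. By (5), both its rounding error and $\theta\ell$ are $O(\sigma/G^2)$. For a first run, they are at most $\sigma_0/G^2$.

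The total overestimate is thus at most $\sigma/50+O(S\sigma/G^2)\le\sigma/10$, which closes the induction. Every visit is credited at most $\sigma(v)/5$ after its true completion. By Lemma 5(a), this is no later than its nominal time. ∎

**Proof of Theorem 1.** The quadtree is good with probability $1-O(\epsilon)$, and the expected deleted weight is $O(\epsilon)$. By Lemmas 5(a) and 7, the expected best root value is at least $(1-O(\epsilon))F$. Lemmas 1 and 2 complete the proof. ∎

**Proof of Theorem 2.** The functions $\tilde g_j$ are non-negative and non-increasing, so Theorem 1 applies to them. Write its bound as $1-\epsilon'$, where $\epsilon'=O(\epsilon)$.

Let $m_j$ be the expected largest reward for task $j$ when the slots are drawn, and let $\Phi=\sum_jm_j$. Filling an empty slot of robot $a$ increases $\Phi$ by exactly $1/K$ times the $\tilde g$-reward of the stored route. Compare this route with the route $P_a^*$ of an optimal allocation. The expected increase is at least
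$$\frac{1-\epsilon'}K\sum_{j\in P_a^*}\big(g_{aj}(t^*_{aj})-\mathbb E\,m_j\big).$$
Here $m_j$ may be taken at the end of the pass, because it only grows and is at least $\mathbb E M_j^{-a}$.

Let $\phi_i$ be the expected value of $\Phi$ after pass $i$. The optimal routes are disjoint, so summing over robots gives
$$\phi_i-\phi_{i-1}\ge\frac{1-\epsilon'}K\,(OPT-\phi_i).$$
Hence $OPT-\phi_K\le(1+(1-\epsilon')/K)^{-K}OPT\le(1/e+O(\epsilon))OPT$. Skipping tasks in the last step delays nothing, so the expected reward is at least $\phi_K$. ∎

If each broadcast is carried out as one consensus step, Algorithm 2 uses $O(|\mathcal A|/\epsilon)$ steps, whatever the number of tasks.

## 4 The Surveillance Scenario

### 4.1 The objective and greedy allocation

In the model of [1], UAV $a$ earns
$$m_{aj}v_j\,\lambda_d^{\text{distance flown}}\,\lambda_n^{\text{number of tasks served}}\tag{8}$$
at task $j$. For $\lambda_d<1$, this is Definition 1 with $g_{aj}(t)=m_{aj}v_j\lambda_d^t$ and $\kappa=\ln\lambda_n/\ln\lambda_d$. Theorems 1 and 2 apply whenever the coordinates and $\kappa$ are as in that definition. They equally cover the task-specific discount factors of [2].

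The appendix of [1] shows that appending a task to a longer list gains less. This does not make (8) a submodular set function, because the value depends on the order. The theorem of [1] concerns set functions, and its bound does not carry over to (8).

**Proposition 1.** *For every $n\ge3$, there is an instance of (8) with one UAV on which sequential greedy, DTTA, LDTTA and CBBA collect at most $6\,OPT/(n-1)$.*

*Proof.* Take $\lambda_n=1$, $\lambda_d=\lambda=2^{-1/n}$ and $L=\lceil n\log n\rceil$, so that $\lambda^{2L}\le1/n$. Relative to the start, place a task of value 1 at $(-L,0)$, and tasks of value $1/2$ at $(L+i,0)$ for $1\le i<n$.

Each algorithm first selects the left task. Inserting a right task before it gains at most $\lambda^L/2$ and loses at least $(1-1/n)\lambda^L$, so this is never done. The total reward is therefore at most $\lambda^L+n\lambda^{3L}/2\le\frac32\lambda^L$. Flying right collects at least $(n-1)\lambda^L/4$. ∎

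### 4.2 Optimality of the team bound

**Theorem 3.** *For every fixed $\delta>0$, it is NP-hard to approximate the problem of Definition 1 within $1-1/e+\delta$. This holds with $\Delta$ polynomial in $n$, a common start and no service time, both for rewards of the form (8) and for step rewards with one common deadline.*

*Proof.* In welfare maximisation with coverage valuations, each of $N$ agents has a universe $U_i$ and an explicit set $A_{ia}\subseteq U_i$ for every item $a$. Items are assigned to agents, and agent $i$ earns the size of the union of its sets for the items received. Approximating the optimal welfare within $1-1/e+\delta$ is NP-hard for every fixed $\delta>0$ ([15]; see [16, Section 2.1]).

Create a robot for each item and a task for each element of the disjoint union of the universes. Robot $a$ gives task $j\in U_i$ weight 1 if $j\in A_{ia}$, and weight 0 otherwise. Fix a small $\eta>0$, and put $R=\lceil Nn^2\eta^{-1}\ln(n/\eta)\rceil$. Take $N$ equally spaced points on the circle of radius $R$ around the start. Place the tasks of $U_i$ at distinct integer points within distance $n$ of the $i$-th point.

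While a robot remains in the first cluster that it enters, its completion times lie in $[R-n,R+2n^2]$. All its later completion times are at least $R+R/N$. With the common deadline $R+2n^2$, each robot thus chooses one agent, and the two problems are equivalent.

For (8), take $\lambda_n=1$ and $\lambda_d=1-\eta/n^2$. A task of weight 1 earns $(1\pm O(\eta))\lambda_d^R$ in the first cluster and at most $\lambda_d^R\eta/n$ afterwards. The optimal welfare is at least 1, so approximation ratios are preserved up to $O(\eta)$. The same holds if zero weights are replaced by $\eta/n$, which makes all weights positive as in [1]. ∎

Consequently, no randomised polynomial-time algorithm improves the constant in Theorem 2 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusions

This paper determined the best polynomial-time bounds for task allocation with arbitrary decaying rewards in the plane, when the coordinates are polynomially bounded integers. One robot can approach the optimum arbitrarily closely, even under hard deadlines. A heterogeneous team can approach $1-1/e$ with a constant number of broadcasts per robot, and doing better is NP-hard.

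The results are theoretical, and the exponent of the running time is too large for onboard use. It remains open whether the time can be made polynomial in $\log\Delta$. Extensions to three dimensions, and an approximation scheme for a fixed number of robots greater than one, are also left for future work.

## References

[1] T. Li, H.-S. Shin, A. Tsourdos. Threshold greedy based task allocation for multiple robot operations. arXiv:1909.01239, 2019.

[2] H.-L. Choi, L. Brunet, J. P. How. Consensus-based decentralized auctions for robust task allocation. *IEEE Trans. Robotics* 25(4), 2009.

[3] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.* 37(2), 2007.

[4] B. Farbstein, A. Levin. Discounted reward TSP. *Algorithmica* 80, 2018.

[5] N. Bansal, A. Blum, S. Chawla, A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *STOC*, 2004.

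[6] Z. Friggstad, C. Swamy. Constant-factor approximation to deadline TSP and related problems in (almost) quasi-polytime. *ICALP*, 2021.

[7] K. Ren, M. R. Salavatipour. Approximation schemes for orienteering and deadline TSP in doubling metrics. arXiv:2405.00818, 2024.

[8] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45(5), 1998.

[9] K. Chen, S. Har-Peled. The Euclidean orienteering problem revisited. *SIAM J. Comput.* 38(1), 2008.

[10] L.-A. Gottlieb, R. Krauthgamer, H. Rika. Faster algorithms for orienteering and $k$-TSP. arXiv:2002.07727, 2020.

[11] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SIAM J. Comput.* 50(5), 2021.

[12] D. Skachkov, Y. Dorn. An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension. arXiv:2611.15425, 2026.

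[13] S. Kisfaludi-Bak, J. Nederlof, K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. *FOCS*, 2021.

[14] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6), 2011.

[15] S. Khot, R. J. Lipton, E. Markakis, A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* 52, 2008.

[16] M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: greedy is optimal. *SODA*, 2013.

[17] M. L. Fisher, G. L. Nemhauser, L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study* 8, 1978.

## Appendix A: Analysis of the Patching Step

This appendix proves Lemma 4. Let $\Gamma$ be the polygonal path through the sequence. With probability one, it is in general position with respect to the grids.

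**Repeated crossings.** Let $N(\xi)$ be the number of crossings of $\Gamma$ with the vertical line at abscissa $\xi$. The integral $\int(N(\xi)-1)^+\,d\xi$ is at most the total horizontal variation of $\Gamma$ minus its absolute horizontal displacement. A vector of length $r$ has expected absolute projection $2r/\pi$ on a random direction. The expectation of this difference is therefore at most $2X/\pi$.

The same holds for the other axis. Since a random shift turns variation into crossings at rate $1/\ell$, the expected surplus of $\Gamma$ in grid $\ell$ is $O(X/\ell)$.

**Short gaps.** A *gap* is a segment of a grid line between consecutive crossings of $\Gamma$. A gap of length $\lambda$ is *short* if its line belongs to a grid $\ell\ge K^2\lambda$. Given the rotation, the expected total length of the short vertical gaps is at most
$$\int\sum_{\text{gaps at }\xi}\lambda\sum_{\ell\ge K^2\lambda}\frac1\ell\,d\xi\le\frac2{K^2}\int(N(\xi)-1)^+\,d\xi.$$
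So all short gaps have expected total length $O(X/K^2)$.

The short vertical gaps do not depend on the vertical shift, and the short horizontal gaps do not depend on the horizontal shift. Hence their expected number of crossings with perpendicular lines of grid $\ell$ is $O(X/(K^2\ell))$.

**Reordering.** A square of side $2\ell$ is divided by four *arms* of length $\ell$, which run from its centre to the midpoints of its sides. A gap is *bridged* if it lies in an arm of length $\ell$ and has length at most $\ell/K^2$. Bridged gaps are short. A *cluster* is a maximal sequence of crossings on one arm that are joined by bridged gaps.

Replace every crossing $z$ with an arm by two points $z^-$ and $z^+$, displaced infinitesimally to either side and joined by a *link*. For each cluster $z_1,\dots,z_m$ and each $i>1$, replace the link at $z_i$ by the path
$$z_i^-,\ z_{i-1}^-,\ \dots,\ z_1^-,\ z_1^+,\ \dots,\ z_i^+.$$
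Then reduce every positive edge multiplicity to 1 or 2, preserving its parity.

The resulting multigraph is connected, and only the two ends of $\Gamma$ have odd degree. An Euler trail between them visits every task exactly once and defines the reordering.

Each bridged gap is used at most four times, and no cluster has more links than before. Shortcutting between tasks increases neither the length nor the number of crossings with any line. The estimates above therefore give (b) and (c).

For (a), count the edges with exactly one end in a given square of side $\ell$. Such an edge is either a link on a side, or an edge that runs along a side and passes a corner. There are at most 16 of the second kind.

Each side lies on the boundary of the root or in an arm of length at least $\ell$. Different clusters on that arm are more than $\ell/K^2$ apart, so the side carries at most $2(K^2+1)$ links. The trail thus enters and leaves the square $O(K^2)$ times, which proves (a). ∎
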